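# Subspace Alignment and a Maximum Principle Determine the Gaussian Entrance Rank of Finite-Depth Newton–Schulz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long (2026) proved that the number of Newton–Schulz iterations in a continuous-time Muon update decides the rank with which a quadratic network leaves the origin. Under a residual-inertia condition, sufficiently many iterations then make the trajectory bypass the first saddle of gradient flow. In this paper, we give a short, self-contained proof of both theorems at full strength. A trace function aligns all relevant singular subspaces throughout the escape. The logarithms of the singular values then obey a maximum principle, so one comparison with an explicit piecewise-linear profile accounts for every increase in rank. The argument also lowers the sufficient depth for bypass.

## 1 Introduction

Muon approximately orthogonalizes a matrix gradient by a few Newton–Schulz iterations (Jordan et al., 2024), a technique that originates in numerical linear algebra (Björck and Bowie, 1971). The effect on learning is already visible in matrix factorization. Gradient flow from a small initialization acquires one direction at a time and first approaches a rank-one stationary point (Li et al., 2021). Exactly orthogonalized updates let different directions grow at comparable rates (Ma et al., 2026; Rhee et al., 2026).

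Long (2026) analyzed the intermediate case of $K$ cubic iterations with a two-scale Gaussian initialization. The central theorem of that paper identifies the small-initialization limit of the trajectory and computes its rank by a finite recursion. The bypass theorem is deduced from it. The proof, which is the only one we know, follows the rescaled trajectory through a chain of equilibria of increasing rank. Each link uses a local chart, invariant cones for exterior powers, a limit theorem for an exit section, a connecting orbit, and a transfer of volume estimates to the next chart.

We replace this chain by two estimates that hold across all the ranks at once. The first is that the singular subspaces align with the task at an exponential rate, however small the corresponding singular values are. The second is that the resulting equation for the logarithmic singular values is nonexpansive in the maximum norm. It then suffices to write down an approximate solution. Only the final equilibrium has to be linearized.

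The ingredients have classical sources. Trace functions serve as Lyapunov functions in Brockett (1991). The link between order preservation, translation invariance and nonexpansiveness is due to Crandall and Tartar (1980). Piecewise-linear limits in logarithmic coordinates describe incremental learning in Berthier (2023) and Berthier and Pillaud-Vivien (2026). Rhee et al. (2026) give a heuristic account of alignment followed by growth for exact orthogonalization. Our initial-layer argument uses a lemma of Levinson (1948) and the triangular factorization from the convergence proof of the QR algorithm (Wilkinson, 1965).

From Long (2026) we keep the use of Gaussian minors in an asymptotic basis, the linear stability of the final shape, and a relative entropy familiar from replicator dynamics (Hofbauer and Sigmund, 1998). The deduction of bypass from entrance is a shortened form of Long's argument. No result of that paper is assumed.

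Section 2 sets up the model. Section 3 states the entrance theorem and explains its proof, Sections 4 and 5 treat bypass, and Section 6 concludes. The appendices contain complete proofs.

**Notations.** We write $n_+(A)$ for the number of positive eigenvalues of a symmetric matrix, $\mathrm O(m)$ for the orthogonal group, and $e_i$ for the standard row vectors. Unmarked norms are Euclidean or Frobenius. A constant $c$ depends only on the task, the width and the depth. Constants in $c_U$ and $O_U(\cdot)$ may also depend on $b$, $c_\eta$ and the seed $U$. Constants may change between lines and never depend on $\varepsilon$ or on time.

## 2 Main Results

This section fixes the objects that appear in Theorems 4, 5 and 7. They are those of Long (2026).

### 2.1 The quadratic task

Let $m\ge2$ and $r\ge3$, and take data $(\mathbf x_l,\mathsf y_l)_{l\le n}$ whose inputs span $\mathbb R^r$. A factor $W\in\mathbb R^{m\times r}$ has predictor $M=W^\top W$ and loss
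$$f(W)=\Phi(M)=\frac1{2n}\sum_l(\mathsf y_l-\mathbf x_l^\top M\mathbf x_l)^2 .$$
Its negative gradient is $G(W)=2WR(M)$, where
$$R(M)=C-\mathcal L(M),\qquad C=\frac1n\sum_l\mathsf y_l\mathbf x_l\mathbf x_l^\top,\qquad \mathcal L(M)=\frac1n\sum_l(\mathbf x_l^\top M\mathbf x_l)\mathbf x_l\mathbf x_l^\top .$$
Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $C$, and put $p=\min\{m,n_+(C)\}$. The following assumption is in force throughout.

**Assumption 1 (Spectrum).** The matrix $C$ is nonsingular, $\lambda_2>0$, and $\lambda_k>\lambda_{k+1}$ for $1\le k\le\min\{p,r-1\}$.

### 2.2 Depth and initialization

Set $P_0(X)=X$ and $P_{k+1}=\frac32P_k-\frac12P_kP_k^\top P_k$. Fix an integer depth $K\ge0$, an exponent $b>1$ and a constant $c_\eta>0$. For a standard Gaussian $m\times r$ matrix $U$, let $W^\varepsilon$ solve
$$\dot W=P_K\!\left(\frac{G(W)}{\|G(W)\|+\eta}\right)\tag{1}$$
with
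$$\eta=c_\eta\varepsilon,\qquad W(0)=D_\varepsilon U,\qquad D_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^b,\dots,\varepsilon^b).$$
Write $M^\varepsilon$ for its predictor. The Gaussian law is rotation invariant, so we take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

There is a polynomial $q=q_K$ with $P_K(X)=Xq(X^\top X)$. Put $a=(3/2)^K$. Appendix A verifies that
$$q(0)=a,\qquad q(1)=1,\qquad xq(x)^2\le1\ \text{ on }[0,1],\qquad q'\le-\tfrac12\ \text{ on }[0,1]\text{ if }K\ge1.\tag{2}$$
For $K=0$ we have $q\equiv1$. The third property gives $\|\dot W\|_{\rm op}\le1$.

### 2.3 Continuation

A prime on a trajectory denotes differentiation in the time $\theta$ defined by $dt/d\theta=\|WR\|+\eta/2$, where $R=R(W^\top W)$. Equation (1) becomes
$$W'=WRB,\qquad B=q(X^\top X),\qquad X=\frac{WR}{\|WR\|+\eta/2},\qquad I\preceq B\preceq aI.\tag{3}$$
We also allow $\eta=0$, and set $X=0$ where $WR=0$.

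**Proposition 2 (Continuation).** For $\eta\ge0$, equation (3) has unique solutions, defined for all $\theta\ge0$. On bounded intervals they depend continuously on the initial value and on $\eta$. Each solution has constant rank and nonincreasing loss, and converges to a stationary factor. For $\eta>0$, the times $t$ and $\theta$ both range over $[0,\infty)$.

### 2.4 Distance from the first saddle

Let $M_1$ be the rank-one stationary predictor first approached by gradient flow from small initialization (Li et al., 2021; Long, 2026), and put $\phi_1=\Phi(M_1)$. We use only that $M_1\succeq0$ has rank one and that $M_1R(M_1)=0$. Our results hold for every such matrix. Define
$$d_1(K,b,\varepsilon,U)=\inf_{t\ge0}\frac{\|M^\varepsilon(t)-M_1\|}{\|M_1\|},\qquad T_\Delta(K,b,\varepsilon,U)=\inf\{t\ge0:\Phi(M^\varepsilon(t))\le\phi_1-\Delta\}.$$
The trajectory *bypasses* $M_1$ if, as $\varepsilon\downarrow0$, the distance $d_1$ stays bounded away from zero and $T_\Delta$ is eventually finite for some fixed $\Delta>0$.

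## 3 Entrance Rank at a Fixed Spectral Depth

The entrance rank is computed from a finite list of shapes and clocks. We define these first, then state the limit theorem and describe its mechanism.

### 3.1 Shapes and clocks

A *shape of rank* $k\le p$ is a probability vector $\xi^{(k)}\in(0,1]^k$ together with a number $s_k$ such that
$$\lambda_i\,q(\xi_i^{(k)})=s_k\qquad(1\le i\le k).\tag{4}$$
Let $Q_k\in\mathbb R^{m\times r}$ have diagonal entries $s_k(\xi_i^{(k)})^{1/2}/\lambda_i$ for $i\le k$, and all other entries zero. Then $\|Q_kC\|=s_k$, and (4) says that $P_K(Q_kC/s_k)=Q_k$. Thus $Q_k$ is the matrix $Q_{k,K}$ of Long (2026). The rank-one shape is $\xi^{(1)}=1$, $s_1=\lambda_1$.

Put $g_k=a\lambda_{k+1}/s_k-1$ and $x_1=0$. As long as $k<p$ and $g_k>0$, define the next clock by
$$x_2=\frac{b-1}{g_1},\qquad x_{k+1}=x_k+\frac{(b-1+x_k)(1-\lambda_{k+1}/\lambda_k)}{g_k}\quad(k\ge2).\tag{5}$$
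At the first $k$ with $g_k\le0$, set $x_{k+1}=\dots=x_p=\infty$. The entrance rank and the exceptional exponents are
$$d_K(b)=\max\{k\le p:x_k<1\},\qquad \mathcal B_{C,K}=\{b>1:x_k=1\text{ for some }k\},\qquad \mathcal B_C=\bigcup_K\mathcal B_{C,K}.$$
Each finite $x_k$ is proportional to $b-1$, so $\mathcal B_{C,K}$ has at most $p-1$ elements.

**Lemma 3 (Shapes and clocks).** A shape of a given rank is unique and satisfies $\xi^{(k)}_1>\dots>\xi^{(k)}_k$ and $s_k^2\le\sum_{i\le k}\lambda_i^2$. If the shape of rank $k<p$ exists and $g_k>0$, then the shape of rank $k+1$ exists. Put $\tau_1=0$ and $\tau_k=(b-1+x_k)/(a\lambda_k)$ for $k\ge2$. Whenever $x_{k+1}$ is finite,
$$x_{k+1}-x_k=s_k(\tau_{k+1}-\tau_k)>0.\tag{6}$$

### 3.2 The small-initialization limit

For $\rho>0$, let $T_\rho^\varepsilon$ be the first time at which $\|M^\varepsilon\|=\rho$.

**Theorem 4 (Gaussian entrance; Long, 2026).** Let $b\notin\mathcal B_{C,K}$ and $d=d_K(b)$.

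1. For some $t_*>0$, equation (1) with $\eta=0$ has a rank-$d$ solution $\overline W$ on $(0,t_*]$ with $\overline W(t)/t\to Q_d$ as $t\downarrow0$. It is unique in this class up to a constant left orthogonal factor, and
$$\overline W(t)=tQ_d+O(t^3),\qquad \dot{\overline W}(t)=Q_d+O(t^2).\tag{7}$$
2. There is a Borel set $\mathcal G_{K,b}$ of full Gaussian measure such that, for every $U\in\mathcal G_{K,b}$,
$$\lim_{\varepsilon\downarrow0}\ \inf_{O\in\mathrm O(m)}\ \sup_{0<t\le t_*}\|OW^\varepsilon(t)-\overline W(t)\|=0.$$
3. Put $\overline M=\overline W^\top\overline W$. For $0<\rho<\|\overline M(t_*)\|$, let $t_\rho$ be the first time at which $\|\overline M\|=\rho$. For every $U\in\mathcal G_{K,b}$, the time $T_\rho^\varepsilon$ is finite for small $\varepsilon$, and
$$T^\varepsilon_\rho\to t_\rho,\qquad M^\varepsilon(T_\rho^\varepsilon)\to\overline M(t_\rho).$$
The limiting predictor has rank $d$ and does not depend on $U$.

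If $b\notin\mathcal B_C$, a single set of full measure serves for all depths.

### 3.3 How alignment and comparison produce the clocks

Put $V=WC$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $A=V^\top V/\|V\|^2$. When $\eta\ll\|V\|\ll1$, equation (3) is close to $V'=Vq(A)C$. The positive multiplier $q(A)$ commutes with $V^\top V$. As a result, the trace of $C$ on each leading right singular subspace of $V$ increases. This aligns the singular subspaces with the coordinate subspaces (Lemma 8), and almost every seed enters the region where it does so (Lemma 9).

The vector $y=(\log\sigma_1,\dots,\log\sigma_p)$ then satisfies, up to an error with bounded integral,
$$y'=F(y),\qquad F_i(y)=\lambda_i\,q(\pi_i(y)),\qquad \pi_i(y)=\frac{e^{2y_i}}{\sum_{j\le p}e^{2y_j}}.\tag{8}$$
Because $q$ is nonincreasing, this equation does not expand distances in the maximum norm.

An approximate solution is easy to find. Let $L=\log(1/\varepsilon)$. A coordinate far below the largest one follows the line $-bL+a\lambda_i\theta$. A leading group of $k$ coordinates rises with slope $s_k$. Identity (6) says that the $k$th line meets the leading group at time $L\tau_k$ and height $(x_k-1)L$. The escape ends at height $O(1)$, so the group then consists of the coordinates with $x_k<1$. The maximum principle keeps $y$ within $O_U(1)$ of this profile (Lemma 10).

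Every limit of $W^\varepsilon$ therefore has rank $d$. An entropy estimate places it on a one-dimensional unstable manifold, which identifies it with $\overline W$ (Lemma 11 and Appendix B.5).

## 4 From the Selected Continuation to Bypass

Continue $\overline W$ by (3) with $\eta=0$, and let $\ell_{K,d}$ be the limit of its loss. A strict inequality for this number controls the actual path at all times.

**Theorem 5 (Bypass from the selected loss; Long, 2026).** In the setting of Theorem 4, suppose that $\ell_{K,d}<\phi_1$. There are deterministic $d_*,\Delta_*>0$ such that, for every $U\in\mathcal G_{K,b}$ and all $\varepsilon$ below a seed-dependent cutoff,
$$d_1(K,b,\varepsilon,U)\ge d_*,\qquad T_{\Delta_*}(K,b,\varepsilon,U)<\infty.\tag{9}$$

## 5 Residual Inertia and a Sufficient Depth

A trajectory of high rank cannot converge to a point whose residual has many positive directions.

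**Lemma 6 (Rank and inertia; Long, 2026).** If a rank-$d$ solution of (3) has limiting predictor $M_s$, then $d+n_+(R(M_s))\le r$.

Let $p_*$ be the minimum of $n_+(R(M))$ over all $M\succeq0$ with
$$\operatorname{rank}M\le\min\{m,r\},\qquad MR(M)=0,\qquad \phi_1\le\Phi(M)\le\Phi(0).\tag{10}$$

**Theorem 7 (Eventual bypass).** Suppose that $p+p_*>r$, and fix any $b>1$ and $c_\eta>0$. Every depth $K$ with
$$(3/2)^K\lambda_p>b\Big(\sum_{i<p}\lambda_i^2\Big)^{1/2}\tag{11}$$
satisfies $b\notin\mathcal B_{C,K}$, $d_K(b)=p$ and $\ell_{K,p}<\phi_1$. On one set of full measure, (9) holds for all these depths, with deterministic constants $d_{*,K},\Delta_{*,K}>0$ and a cutoff depending on $K$ and $U$.

Long (2026) proves this conclusion for $K\ge K_{\rm cap}(b)$, which means
$$(3/2)^K\lambda_p>\big[1+2(p-1)\max\{1,b-1\}\big]\Big(\sum_{i\le p}\lambda_i^2\Big)^{1/2}.$$
That condition implies (11). In Long's example, $m=3$, $C=\operatorname{diag}(3,2,1)$ and $b=5/4$, so $K_{\rm cap}=8$. Condition (11) gives $K\ge4$, the exact threshold found there.

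## 6 Conclusion

We have derived the entrance theorem from one alignment inequality and one comparison in the maximum norm, without analyzing the individual transitions between ranks. The clocks appear as the break points of a piecewise-linear function, and this description gives the smaller sufficient depth (11).

The hypothesis $b>1$ makes the weak rows evolve linearly in the initial layer. Our argument does not settle the isotropic case $b=1$, where Lemma 9 would need a different proof.

## Appendix A. Elementary Properties

**Proof (of (2)).** The map $s\mapsto(3s-s^3)/2$ is an increasing bijection of $[0,1]$. Hence so is its $K$th iterate $sq_K(s^2)$, whose derivative at zero is $a$. This gives the first three properties. In the recursion
$$q_{K+1}(x)=q_K(x)\cdot\tfrac12\big(3-xq_K(x)^2\big),$$
the first factor is positive, and the second is nonincreasing and at least one. Starting from $q_1'=-1/2$, induction gives $q_{K+1}'\le q_K'\le-1/2$. ∎

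**Proof (of Proposition 2).** The field in (3) is jointly continuous in $(W,\eta)$, and it is locally Lipschitz in $W$ for each $\eta$. For $\eta=0$ this holds because, as a function of $WR$, it is positively homogeneous of degree one and smooth off zero. Uniqueness and continuous dependence follow from Gronwall's inequality. Along a solution,
$$f'=-2\langle WR,WRB\rangle\le-2\|WR\|^2\le-a^{-1}\|\nabla f\|\,\|W'\|.\tag{12}$$
Since the inputs span $\mathbb R^r$, the loss tends to infinity with $\|W\|$. Solutions are therefore bounded and global. For $\eta>0$, the derivative $dt/d\theta$ lies between two positive constants. The rank is constant because $W$ solves a linear equation with bounded coefficient $RB$.

For convergence we use Absil et al. (2005, Theorem 2.2). It states that a bounded $C^1$ curve converges if, for some real-analytic $f$ and some $\alpha>0$, it satisfies $f'\le-\alpha\|\nabla f\|\|W'\|$ and has $W'=0$ wherever $f'=0$. Both conditions follow from (12). The limit is stationary, since otherwise (12) would drive $f$ to $-\infty$. ∎

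**Proof (of Lemma 3).** For $K=0$, only the rank-one shape exists and $g_1<0$. Let $K\ge1$, so that $q^{-1}:[1,a]\to[0,1]$ is a decreasing bijection. A shape corresponds to a root of $\sum_{i\le k}q^{-1}(s/\lambda_i)=1$ with positive summands. Monotonicity gives uniqueness and the ordering. By (4) and (2),
$$s_k^2=\sum_i\lambda_i^2\,\xi_i^{(k)}q(\xi_i^{(k)})^2\le\sum_{i\le k}\lambda_i^2.$$
If $g_k>0$, then $\sum_{i\le k+1}q^{-1}(s/\lambda_i)$ is defined on $[s_k,a\lambda_{k+1}]$. It exceeds one at the left endpoint and is less than one at the right endpoint. An interior root gives the next shape.

For $k=1$, equation (5) reads $x_2a\lambda_2/s_1=b-1+x_2$, which is (6). For $k\ge2$, multiply the increment in (5) by $g_k$ and add $x_{k+1}-x_k$ to obtain
$$\frac{a\lambda_{k+1}}{s_k}(x_{k+1}-x_k)=(b-1+x_{k+1})-\frac{\lambda_{k+1}}{\lambda_k}(b-1+x_k)=a\lambda_{k+1}(\tau_{k+1}-\tau_k).$$
The increments in (5) are positive. ∎

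## Appendix B. Alignment and Gaussian Entrance

Let $V=WC\ne0$, $\mu=\|V\|^2$ and $A=V^\top V/\mu$. Write $\sigma_1^2\ge\dots\ge\sigma_r^2$ for the eigenvalues of $V^\top V$, and put $\sigma_{>k}^2=\sum_{j>k}\sigma_j^2$. We have $WR=VJ$, where
$$J=I-\mu C^{-1}\mathcal L(C^{-1}AC^{-1}).$$
Hence (3) becomes
$$V'=VT,\qquad T=J\,q\!\left(\frac{J^\top AJ}{\big(\sqrt{\operatorname{tr}J^\top AJ}+\eta/(2\sqrt\mu)\big)^2}\right)C.\tag{13}$$
The matrix $T$ is a smooth function of $(A,\mu,\eta/\sqrt\mu)$ near the compact set $\{A\succeq0,\operatorname{tr}A=1\}\times\{(0,0)\}$. When $\sigma_1$ and $\eta/\sigma_1$ are small, it follows that
$$T=q(A)C+E,\qquad \|E\|\le c(\sigma_1^2+\eta/\sigma_1).\tag{14}$$

### B.1 One invariant region for all ranks

Let $\Pi_k$ be the orthogonal projector onto the top $k$ eigenvectors of $A$, and $\Pi_k^0$ the projector onto the first $k$ coordinates. Define
$$\chi_k=\operatorname{tr}C(\Pi_k^0-\Pi_k),\qquad \chi=\sum_{k\le p}\chi_k,\qquad \chi_0=0.$$
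The maximum of $\operatorname{tr}C\Pi$ over orthogonal projectors of rank $k$ is $\lambda_1+\dots+\lambda_k$ (Fan, 1949), so $\chi_k\ge0$. For $k\le p$, Assumption 1 makes $\Pi_k^0$ the only maximizer. Given $\kappa\in(0,1)$ and $\delta>0$, set
$$\mathcal R=\{V:\ \sigma_p>0,\quad \sigma_{k+1}\le\kappa\sigma_k\ (k<p),\quad \sigma_{>p}\le\kappa\sigma_p,\quad \chi\le\delta\}.$$

**Lemma 8 (Alignment).** There are $\kappa,\delta,\sigma_*,\omega\in(0,1)$, depending only on the task, width and depth, with the following property. Suppose that $V(\theta_0)\in\mathcal R$ and $\eta/\sigma_*\le\sigma_1(\theta_0)<\sigma_*$. Then $\sigma_1$ reaches $\sigma_*$ at a first time $\theta_*>\theta_0$. On $[\theta_0,\theta_*]$, the solution stays in $\mathcal R$, the tail $\sigma_{>p}$ is nonincreasing, and $y_k=\log\sigma_k$ satisfies $y_k'\ge\lambda_p/2$ for $k\le p$. With $\beta=\sigma_1^2+e^{-\omega(\theta-\theta_0)}$,
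$$\max_{k\le p}\|\Pi_k-\Pi_k^0\|^2+\|y'-F(y)\|_\infty\le c\beta,\qquad \int_{\theta_0}^{\theta_*}\beta\,d\theta\le c.\tag{15}$$

**Proof (of Lemma 8).** Near $\mathcal R$, the first $p$ eigenvalues of $S=V^\top V$ are simple. Thus $y_k$, $\Pi_k$ and $\sigma_{>p}^2$ are smooth functions of $V$. At a given time, let $u_i$ be orthonormal eigenvectors of $S$, and put
$$\xi_i=\sigma_i^2/\mu,\qquad \tilde C_{ij}=u_i^\top Cu_j,\qquad \tilde E_{ij}=u_i^\top Eu_j.$$
From $S'=ST+T^\top S$ and (14),
$$u_i^\top S'u_j=\big(\sigma_i^2q(\xi_i)+\sigma_j^2q(\xi_j)\big)\tilde C_{ij}+\sigma_i^2\tilde E_{ij}+\sigma_j^2\tilde E_{ji}.\tag{16}$$

*Subspaces.* Put $\Gamma_k^2=\|(I-\Pi_k)C\Pi_k\|^2=\sum_{i\le k<j}\tilde C_{ij}^2$. The formula for the derivative of a spectral projector gives, in $\mathcal R$,
$$\chi_k'=-2\sum_{i\le k<j}\frac{u_i^\top S'u_j}{\sigma_i^2-\sigma_j^2}\,\tilde C_{ij}\le-2\Gamma_k^2+\frac{4}{1-\kappa^2}\|E\|\Gamma_k\le-\Gamma_k^2+\frac{4\|E\|^2}{(1-\kappa^2)^2}.$$
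The first inequality uses (16), $q\ge1$ and $\sigma_j\le\kappa\sigma_i$.

If $\delta$ is small, $\Pi_k$ is close to the unique maximizer $\Pi_k^0$. Its range is then the graph of a small matrix $Z=(Z_{ji})_{i\le k<j}$, and
$$\chi_k=\sum(\lambda_i-\lambda_j)Z_{ji}^2+O(\|Z\|^3),\qquad \Gamma_k^2=\sum(\lambda_i-\lambda_j)^2Z_{ji}^2+O(\|Z\|^3).$$
Hence $\chi_k$, $\Gamma_k^2$ and $\|\Pi_k-\Pi_k^0\|^2$ are comparable. For $k=r$ all three vanish. For some $0<\omega<\min\{1,\lambda_p/2\}$, we obtain
$$\chi'\le-\omega\chi+4p(1-\kappa^2)^{-2}\|E\|^2.\tag{17}$$

*Singular values.* For $k\le p$ we have $\tilde C_{kk}=\lambda_k-\chi_k+\chi_{k-1}$. Taking $i=j=k$ in (16) gives
$$y_k'=\lambda_kq(\xi_k)+O(\chi+\|E\|).\tag{18}$$
The tail vanishes identically if $p=\min\{m,r\}$. Otherwise $\lambda_{p+1}<0$. Fan's bound, applied to $\Pi_p+u_ju_j^\top$, gives $\tilde C_{jj}\le\lambda_{p+1}+\chi_p$ for $j>p$. For small $\delta$ and $\|E\|$, therefore,
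$$(\sigma_{>p}^2)'=2\sum_{j>p}\sigma_j^2\big(q(\xi_j)\tilde C_{jj}+\tilde E_{jj}\big)\le0,\qquad y_k'\ge\lambda_p/2\quad(k\le p).$$

*Invariance.* While $\eta/\sigma_*\le\sigma_1\le\sigma_*$, equation (14) gives $\|E\|\le c\sigma_*$. If $\sigma_{k+1}=\kappa\sigma_k$ for some $k<p$, then $\xi_{k+1}=\kappa^2\xi_k$, and (18) yields
$$(y_k-y_{k+1})'\ge\lambda_k-\lambda_{k+1}-c\,(1-\kappa+\delta+\sigma_*).$$
Choose $1-\kappa$ and $\delta$ small, and then $\sigma_*$ small. The last expression is then positive, and the right side of (17) is negative at $\chi=\delta$. The remaining constraints persist because $\sigma_1$ and $\sigma_p$ increase while the tail does not. Thus $V$ stays in $\mathcal R$ until $\sigma_1=\sigma_*$. This happens in finite time because $y_1'\ge\lambda_p/2$.

*Decay.* The same growth bound gives $\int\beta\le c$ and
$$(\eta+\sigma_{>p})/\sigma_1\le ce^{-\omega(\theta-\theta_0)}.$$
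In particular $\|E\|\le c\beta$. Integrating (17), with $\sigma_1$ increasing, gives $\chi\le c(\sigma_1^4+e^{-\omega(\theta-\theta_0)})\le c\beta$. Finally $\xi_k=\pi_k(y)(1-\sigma_{>p}^2/\mu)$, so (18) proves (15). ∎

### B.2 Gaussian entry into the region

We use the following lemma of Levinson (1948). *If $\Lambda=\operatorname{diag}(\Lambda_i)$ is real and $N$ is continuous and integrable on $[0,\infty)$, then the row equation $\psi'=\psi(\Lambda+N)$ has solutions $\psi_i$ with $e^{-\Lambda_i\theta}\psi_i\to e_i$.* For completeness, $\zeta=e^{-\Lambda_i\theta}\psi_i$ is obtained by solving
$$\zeta_k(\theta)=\delta_{ik}+\int_{\vartheta_k}^\theta e^{(\Lambda_k-\Lambda_i)(\theta-s)}(\zeta N)_k(s)\,ds,$$
where $\vartheta_k=\vartheta$ if $\Lambda_k<\Lambda_i$, and $\vartheta_k=\infty$ otherwise. The kernels are at most one, so for large $\vartheta$ the right side is a contraction on bounded continuous functions on $[\vartheta,\infty)$. The integrals tend to zero by dominated convergence, and the linear equation extends $\psi_i$ back to time zero.

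From now on $V=W^\varepsilon C$ and $L=\log(1/\varepsilon)$, except in Lemma 11.

**Lemma 9 (Entry).** There is a Borel set $\mathcal G_{K,b}$ of full measure with the following property. For each $U\in\mathcal G_{K,b}$ there are positive integers $\theta_0,n_0$ such that, for $0<\varepsilon\le1/n_0$, at time $\theta_0$,
$$V\in\mathcal R,\qquad \sigma_1\ge\eta/\sigma_*,\qquad |y_1+L|\le n_0,\qquad |y_k+bL|\le n_0\quad(2\le k\le p).\tag{19}$$

**Proof (of Lemma 9).** Let $\mathcal G_{K,b}$ be the set of all seeds with this property. For fixed $\theta_0,n_0,\varepsilon$, the conditions (19) define a closed set of seeds. Hence $\mathcal G_{K,b}$ is a countable union of closed sets. By Fubini's theorem, it suffices to fix a first row $u$ of $U$ with nonzero first entry and to treat almost every choice of the other rows.

*The limiting linear equation.* Write $V=D_\varepsilon UC\Psi_\varepsilon$, where $\Psi_\varepsilon'=\Psi_\varepsilon T$ and $\Psi_\varepsilon(0)=I$. The equation for $V/\varepsilon$ has stabilizer $c_\eta/2$ and is locally Lipschitz in $(V/\varepsilon,\varepsilon)$, including at $\varepsilon=0$. Its initial value tends to $e_1^\top uC$. On bounded intervals, therefore, $V/\varepsilon\to e_1^\top v$, $T\to T_0$ and $\Psi_\varepsilon\to\Psi_0$, where
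$$T_0=q\!\left(\frac{v^\top v}{(\|v\|+c_\eta/2)^2}\right)C,\qquad v'=vT_0=q\!\left(\frac{\|v\|^2}{(\|v\|+c_\eta/2)^2}\right)vC,\qquad v(0)=uC.$$
The scalar factor lies in $[1,a]$. Thus $1/\|v\|\to0$ and $v/\|v\|\to\pm e_1$, both exponentially fast. Consequently $T_0$ converges exponentially to $\operatorname{diag}(\lambda_1,a\lambda_2,\dots,a\lambda_r)$.

Levinson's lemma gives solutions $\psi_2,\dots,\psi_r$ of $\psi'=\psi T_0$ with $e^{-a\lambda_i\theta}\psi_i\to e_i$. Together with $\psi_1=v$ they form a basis of solutions, since their limiting directions are independent. This basis does not depend on the other rows of $U$.

*Elimination.* Let $\Xi$ contain the coordinates of the rows of $UC$ in the basis $(\psi_i(0))$. Its first row is $e_1$, and its other rows have a joint density. Its leading principal minors are nonzero polynomials in those rows, so almost surely none vanishes. Gaussian elimination then gives $\Xi=\mathsf L\mathsf U$. Here $\mathsf L$ is unit lower triangular of size $m\times m$, and $\mathsf U$ is upper triangular of size $m\times r$, with nonzero diagonal and first row $e_1$.

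The matrix $\mathsf L_\varepsilon=D_\varepsilon\mathsf LD_\varepsilon^{-1}$ and its inverse are bounded for $\varepsilon\le1$. Let $\mathbf w_i$ be the rows of
$$\mathsf L_\varepsilon^{-1}V=D_\varepsilon\mathsf L^{-1}UC\Psi_\varepsilon.$$
At each fixed $\theta$, we have $\mathbf w_i/(D_\varepsilon)_{ii}\to\sum_{j\ge i}\mathsf U_{ij}\psi_j(\theta)$. In the rest of the proof, limits are taken first as $\varepsilon\downarrow0$ and then as $\theta\to\infty$. In this sense,
$$\mathbf w_i/\|\mathbf w_i\|\to\pm e_i,\qquad \|\mathbf w_j\|/\|\mathbf w_i\|\to0\qquad(i\le p,\ j>i).$$
For $i=1$ this uses $b>1$, and for $i\ge2$ it uses Assumption 1.

*Singular values and subspaces.* Fix $k\le p$, and let $\tilde\Pi_k$ project onto the span of $\mathbf w_1,\dots,\mathbf w_k$. These rows are asymptotically orthogonal and have decreasing lengths. Hence
$$\tilde\Pi_k\to\Pi_k^0,\qquad \sigma_k\ge\|\mathbf w_k\|/c_U,\qquad \|V(I-\tilde\Pi_k)\|\le c_U\sum_{j>k}\|\mathbf w_j\|=o(\sigma_k).$$
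The norm $\|V(I-\tilde\Pi_k)\|$ is at least $\sigma_{>k}$, because $V\tilde\Pi_k$ has rank at most $k$. It is also at least $\sigma_k\|\Pi_k(I-\tilde\Pi_k)\|$. Therefore $\sigma_{>k}/\sigma_k\to0$ and $\Pi_k\to\Pi_k^0$.

The same bound at $k-1$, with $\tilde\Pi_0=0$, gives $\sigma_k\le c_U\|\mathbf w_k\|$. Also $\sigma_1/\varepsilon\to\infty$, since $\|v\|\to\infty$. Fix a sufficiently large integer $\theta_0$. At that time $\|\mathbf w_k\|/(D_\varepsilon)_{kk}$ has a positive finite limit for each $k\le p$, so (19) holds for all small $\varepsilon$. ∎

### B.3 Comparison with an explicit profile

Fix $b\notin\mathcal B_{C,K}$, $d=d_K(b)$ and $U\in\mathcal G_{K,b}$. For small $\varepsilon$, Lemma 8 applies from the time $\theta_0$ of Lemma 9. Put
$$I_k=[L\tau_k,L\tau_{k+1})\quad(k<d),\qquad I_d=[L\tau_d,\infty).$$
Let $h$ be the continuous function with $h(0)=-L$ and slope $s_k$ on $I_k$, and let $w_i(\theta)=-bL+a\lambda_i\theta$. By Lemma 3,
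$$h(L\tau_k)=(x_k-1)L=w_k(L\tau_k)\qquad(2\le k\le d).\tag{20}$$
On $I_k$, define the profile $z\in\mathbb R^p$ by
$$z_i=h+\tfrac12\log\xi_i^{(k)}\quad(i\le k),\qquad z_i=w_i\quad(i>k).$$

**Lemma 10 (Comparison).** For small $\varepsilon$, we have $\|y-z\|_\infty\le c_U$ on $[\theta_0,\theta_*]$. There is $\gamma>0$, independent of $\varepsilon$, such that on $I_d\cap[\theta_0,\theta_*]$,
$$\sigma_d\ge\sigma_1/c_U,\qquad\text{and}\qquad \sigma_{d+1}\le c_U\varepsilon^\gamma\sigma_1\ \text{ if }d<p.\tag{21}$$

**Proof (of Lemma 10).** *The maximum principle.* If $i$ maximizes $y_i-z_i$, then $y_j-y_i\le z_j-z_i$ for all $j$. Hence $\pi_i(y)\ge\pi_i(z)$, and so $F_i(y)\le F_i(z)$. The reverse inequality holds at a minimizing index. Between the jumps of $z$, the right derivative therefore satisfies
$$D^+\|y-z\|_\infty\le\|y'-F(y)\|_\infty+\|z'-F(z)\|_\infty.\tag{22}$$
The initial distance is $O_U(1)$ by (19). The $d-1$ jumps of $z$ are independent of $\varepsilon$ by (20). The first term on the right has bounded integral by (15).

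*The error of the profile.* On $I_k$ we have $z_i'=\lambda_iq(\xi_i^{(k)})$ for every $i\le p$, with the convention $\xi_i^{(k)}=0$ for $i>k$. Also $|\pi_i(z)-\xi_i^{(k)}|\le\sum_{k<j\le p}e^{2(w_j-h)}$. The error thus vanishes if $k=p$, and otherwise
$$\|z'-F(z)\|_\infty\le c\,e^{2(w_{k+1}-h)}.$$
For $k<d$, the function $w_{k+1}-h$ has the positive slope $s_kg_k$ on $I_k$ and vanishes at the right endpoint. The integral of the error over $I_k$ is therefore bounded.

Suppose $k=d<p$. On $I_d$, the quotient $(w_{d+1}-h)/L$ is a fixed affine function of $\theta/L$, and it is negative at the left endpoint. If $g_d\le0$, it is nonincreasing. If $g_d>0$, then by (6) it vanishes only where $h=(x_{d+1}-1)L$. This height is positive because $b\notin\mathcal B_{C,K}$. In both cases there is $\gamma>0$ such that
$$w_{d+1}-h\le-\gamma L\quad\text{on }I_d\cap\{h\le\gamma L\}.\tag{23}$$
The integral of the error over this set is $O(L\varepsilon^{2\gamma})$. If $d=p$, take $\gamma=1$.

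Integrating (22) now gives $\|y-z\|_\infty\le c_U$ as long as $\theta\le\theta_*$ and $h\le\gamma L$. On that interval $h\le y_1+O_U(1)\le O_U(1)$. For small $\varepsilon$, the level $h=\gamma L$ is therefore not reached before $\theta_*$. The definition of $z$ and (23) give (21). ∎

### B.4 The deterministic entrance

Write $s=s_d$, let $\xi^*$ be $\xi^{(d)}$ extended by zeros to $\mathbb R^r$, and put $A_*=\operatorname{diag}(\xi^*)$.

**Lemma 11 (The entrance solution).** For some $t_*>0$, equation (1) with $\eta=0$ has a rank-$d$ solution $\overline W$ on $(0,t_*]$ satisfying (7). Every rank-$d$ solution with $W\to0$ and $A\to A_*$ as $t\downarrow0$ equals $O\overline W$ on their common interval, for a constant $O\in\mathrm O(m)$.

**Proof (of Lemma 11).** For $\eta=0$, equation (13) gives the closed system
$$A'=AT+T^\top A-2\operatorname{tr}(AT)A,\qquad \mu'=2\mu\operatorname{tr}(AT).\tag{24}$$
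Let $\mathcal M$ be the manifold of positive-semidefinite matrices of rank $d$ and trace one. Then (24) is a smooth vector field on $\mathcal M\times\mathbb R$ near $(A_*,0)$. By (4), $A_*T=sA_*$ at this point, so it is an equilibrium. The $\mu$ equation linearizes to $\mu'=2s\mu$.

*Stability within $\{\mu=0\}$.* With $\varphi(x)=xq(x)$, the equation on this invariant set is
$$A'=\varphi(A)C+C\varphi(A)-2\operatorname{tr}(C\varphi(A))A.$$
A tangent vector $H$ at $A_*$ is symmetric, has trace zero, and has $H_{ij}=0$ for $i,j>d$. The derivative of $\varphi$ at a diagonal matrix multiplies each entry by a divided difference. Thus the off-diagonal entries decouple. Using $\lambda_i\varphi(\xi_i^*)=s\xi_i^*$, we find that the entry with $i\le d$ and $i<j$ has rate
$$(\lambda_i+\lambda_j)\frac{\varphi(\xi_i^*)-\varphi(\xi_j^*)}{\xi_i^*-\xi_j^*}-2s=-(\lambda_i-\lambda_j)\frac{\varphi(\xi_i^*)+\varphi(\xi_j^*)}{\xi_i^*-\xi_j^*}<0.$$
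Diagonal directions occur only if $d\ge2$, and then $K\ge1$. They satisfy $H_{ii}'=2\xi_i^*(\lambda_iq'(\xi_i^*)H_{ii}-\varrho)$, with $\varrho$ independent of $i$. Since $\operatorname{tr}H=0$,
$$\Big(\sum_{i\le d}H_{ii}^2/\xi_i^*\Big)'=4\sum_{i\le d}\lambda_iq'(\xi_i^*)H_{ii}^2\le-2\lambda_d\sum_{i\le d}H_{ii}^2 .$$

The linearization of (24) therefore has the simple eigenvalue $2s>0$, and all its other eigenvalues have negative real part. In this situation the unstable manifold theorem (Teschl, 2012, Section 9.2) gives a smooth curve through the equilibrium, tangent to the unstable eigenvector. Orbits on the curve converge to the equilibrium as $\theta\to-\infty$, and every orbit with that limit lies on the curve for sufficiently negative $\theta$. The unstable eigenvector is transverse to $\{\mu=0\}$, so the curve is a graph $A=\mathcal A(\mu)=A_*+O(\mu)$.

*Existence and expansion.* Choose $V\in\mathbb R^{m\times r}$ whose pair $(A,\mu)$ lies on this graph with $\mu>0$, and solve (13) backward. For $\nu=\sqrt\mu$, we have $\nu'=\nu(s+O(\mu))$ and $dt/d\theta=\nu(1+O(\mu))$. With $t=0$ placed at $\theta=-\infty$, this gives $\nu=st+O(t^3)$. Moreover,
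$$\|(V/\nu)'\|^2=\operatorname{tr}(\hat T^\top A\hat T),\qquad \hat T=T-\operatorname{tr}(AT)I.$$
Along the graph, the right side is a smooth nonnegative function of $\mu$ on a two-sided neighborhood of zero, and it vanishes at zero. It is therefore $O(\mu^2)$. Integration from $\theta=-\infty$ gives $V/\nu=V_0+O(\mu)$, with $V_0^\top V_0=A_*$.

The matrix $Q_dC/s$ has the same Gram matrix as $V_0$, so after a constant left orthogonal transformation the two are equal. Then $\overline W=VC^{-1}=tQ_d+O(t^3)$. Substitution in (1) gives $\dot{\overline W}=P_K(Q_dC/s+O(t^2))=Q_d+O(t^2)$.

*Uniqueness.* For any solution $W$ as in the statement, the speed bound gives $dt/d\theta\le ct$ near zero. Thus $\theta\to-\infty$ as $t\downarrow0$, and $(A,\mu)$ lies on the graph for small $t$. Consequently $W(t_1)$ and $\overline W(t_2)$ have the same Gram matrix for some small $t_1,t_2$, so $W(t_1)=O\overline W(t_2)$. Equation (1) is autonomous and commutes with $O$. Hence $W$ is a time translate of $O\overline W$. Both are nonzero at positive times and tend to zero at time zero, so $t_1=t_2$. ∎

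### B.5 Identification of the limit

**Proof (of Theorem 4).** Part 1 follows from Lemma 11, since $W/t\to Q_d$ implies $A\to A_*$. By (7),
$$\frac d{dt}\|\overline M\|=2t\|Q_d^\top Q_d\|+O(t^3).$$
Decrease $t_*$ so that this derivative is positive on $(0,t_*]$ and $t_*\|C\|_{\rm op}<\sigma_*$. Fix $U\in\mathcal G_{K,b}$.

*The proportions of the singular values.* Let $\theta_1=\max\{\theta_0,L\tau_d\}$. On $[\theta_1,\theta_*]$ define, for indices $i\le d$,
$$\hat\xi_i=\frac{\sigma_i^2}{\sum_{j\le d}\sigma_j^2},\qquad \mathcal H=\sum_{i\le d}\xi_i^*\log\frac{\xi_i^*}{\hat\xi_i}.$$
By (21), $\hat\xi$ stays in a compact subset of the open simplex that does not depend on $\varepsilon$. There $\mathcal H$ is bounded and comparable to $\|\hat\xi-\xi^{(d)}\|^2$. By (15), (21) and (4),
$$y_i'-s=\lambda_i\big(q(\hat\xi_i)-q(\xi_i^*)\big)+O_U(\beta+\varepsilon^{2\gamma}).$$
If $d=1$, then $\mathcal H\equiv0$. Otherwise $q'\le-1/2$, and
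$$\mathcal H'=2\sum_{i\le d}(\hat\xi_i-\xi_i^*)(y_i'-s)\le-\lambda_d\|\hat\xi-\xi^{(d)}\|^2+c_U(\beta+\varepsilon^{2\gamma}).$$
Since $\sigma_1$ increases, Gronwall's inequality gives, for some $\omega_U\in(0,\omega)$,
$$\|\hat\xi-\xi^{(d)}\|^2\le c_U\big(\sigma_1^2+\varepsilon^{2\gamma}+e^{-\omega_U(\theta-\theta_1)}\big).\tag{25}$$

*Return to physical time.* The time $\theta_0$ corresponds to $t=O_U(\varepsilon)$. The speed bound gives $\sigma_1\le\|C\|_{\rm op}(t+O_U(\varepsilon))$, so $\theta_*$ occurs after $t_*$. On $[\theta_0,\theta_*]$ we have $dt/d\theta\le c\sigma_1$ and $y_1'\ge\lambda_p/2$, whence $\dot\sigma_1\ge1/c$.

Fix $t\in(0,t_*]$. For small $\varepsilon$, these bounds give $t/c\le\sigma_1(t)\le ct$. By Lemma 10, $h(\theta(t))$ then stays bounded as $\varepsilon\downarrow0$. On the other hand, $h(\theta_1)=(x_d-1)L+O_U(1)\to-\infty$. Hence $\theta(t)-\theta_1\to\infty$, and (21) and (25) apply at time $t$.

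In particular $\sigma_d(t)\ge t/c_U$. We also have $\sigma_{>d}(t)\to0$. This follows from (21) if $d<p$, and from the monotonicity of the tail and (19) if $d=p$. Thus $A(t)=\sum_{k\le d}\hat\xi_k(\Pi_k-\Pi_{k-1})+o(1)$, with $\Pi_0=0$. Equations (15) and (25) yield
$$\limsup_{\varepsilon\downarrow0}\|A(t)-A_*\|\le c_Ut.$$

*Compactness.* The paths $W^\varepsilon$ are uniformly Lipschitz, and $W^\varepsilon(0)\to0$. Every sequence $\varepsilon\downarrow0$ therefore has a subsequence along which they converge uniformly on $[0,t_*]$. By the preceding estimates, the limit has rank $d$ at each positive time, and its matrix $A$ tends to $A_*$ as $t\downarrow0$.

The gradient $2VJ$ of the limit is nonzero at positive times, because $J$ is close to $I$. We may thus pass to the limit in the integral form of (1). The limit solves (1) with $\eta=0$, and Lemma 11 identifies it as $O\overline W$. This proves part 2.

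It follows that $M^\varepsilon\to\overline M$ uniformly on $[0,t_*]$, with $\overline M(0)=0$. Since $\|\overline M\|$ is continuous and strictly increasing, the first hitting times and the predictors at those times converge. This proves part 3. For $b\notin\mathcal B_C$, use the set $\bigcap_K\mathcal G_{K,b}$. ∎

## Appendix C. Separation of the Whole Path

**Proof (of Theorem 5).** Put $\Delta_*=(\phi_1-\ell_{K,d})/2$. Follow $\overline W$ from the origin to $t_*$, and continue it for a finite time until its loss is below $\phi_1-\Delta_*$. The predictors along this path form a compact arc.

Every factor $W_1$ of $M_1$ is an equilibrium of (3), since $\|W_1R(M_1)\|^2=\operatorname{tr}(R(M_1)M_1R(M_1))=0$. A nonconstant orbit contains no equilibrium, and $M_1\ne0$. Hence the arc avoids $M_1$. Its union $\mathcal K$ with $\{M:\Phi(M)\le\phi_1-\Delta_*\}$ is therefore a closed set that avoids $M_1$. Let
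$$d_*=\frac{\operatorname{dist}(M_1,\mathcal K)}{2\|M_1\|}>0.$$

Fix $U\in\mathcal G_{K,b}$. Up to time $t_*$, Theorem 4 places the actual predictor within $o(1)$ of the arc. On the finite continuation, the same holds by Proposition 2 and left orthogonal equivariance. For small $\varepsilon$, the actual loss at the end of this interval is below $\phi_1-\Delta_*$, so $T_{\Delta_*}<\infty$. Afterward the predictor stays in $\mathcal K$, because the loss is nonincreasing. The entire path thus lies within $o(1)$ of $\mathcal K$, which gives $d_1\ge d_*$. ∎

## Appendix D. Inertia and the Sufficient Depth

**Proof (of Lemma 6).** Let $D=R(M_s)$, and suppose that $d+n_+(D)>r$. Let $\lambda$ be the least positive eigenvalue of $D$, so that $D^2\succeq\lambda D$. Put $\alpha=\lambda/(16a^2)$.

A fixed linear combination $w$ of the rows of $W$ satisfies $w'=wRB$. Consider $\mathcal Q=w(D-\alpha I)w^\top$. Wherever $\mathcal Q\ge0$,
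$$\|wD\|^2\ge\lambda\,wDw^\top\ge\lambda\max\{\mathcal Q,\alpha\|w\|^2\},\qquad\text{and hence}\qquad \alpha\|w\|\le\frac{\|wD\|}{4a}.$$
Since $R\to D$ and $I\preceq B\preceq aI$, it follows that
$$\mathcal Q'=2wRB(D-\alpha I)w^\top\ge2\|wD\|^2-2a\alpha\|wD\|\|w\|-o(1)\|w\|^2\ge\|wD\|^2\ge\lambda\mathcal Q.$$
This holds after a time that does not depend on the combination chosen.

At that time, the $d$-dimensional row space of $W$ contains a nonzero $w$ in the positive eigenspace of $D$, by a dimension count. This vector has $\mathcal Q\ge(\lambda-\alpha)\|w\|^2>0$. Then $\mathcal Q$ stays positive and grows exponentially, which contradicts the convergence of $W$. ∎

**Proof (of Theorem 7).** Put $\Sigma=(\sum_{i<p}\lambda_i^2)^{1/2}$. Lemma 3 and (11) give, successively, $s_k\le\Sigma<a\lambda_{k+1}$ for every $k<p$. All shapes therefore exist, and all clocks are finite. Summing (6) yields
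$$x_p\le\Sigma\tau_p=\frac{\Sigma}{a\lambda_p}(b-1+x_p)<\frac{b-1+x_p}{b}.$$
Hence $x_p<1$, so $b\notin\mathcal B_{C,K}$ and $d_K(b)=p$.

By Theorem 4 and Proposition 2, the selected continuation has rank $p$, and its predictor converges to a stationary $M_s$ with $\Phi(M_s)\le\Phi(0)$. If $\Phi(M_s)\ge\phi_1$, then $M_s$ satisfies (10). Lemma 6 would give $p+p_*\le r$, contrary to the hypothesis. Thus $\ell_{K,p}<\phi_1$, and Theorem 5 gives (9). Intersecting the sets $\mathcal G_{K,b}$ over the countably many depths satisfying (11) completes the proof. ∎
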